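# Federated Multi-armed Bandits with Personalization and Reward-Dependent Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The personalized federated multi-armed bandit (PF-MAB) model of Shi, Shen and Yang is studied with client dropouts, a case they left open. Up to $D$ of the $M$ clients may leave, depending on the rewards they have seen, and the global model averages over those who remain. With $U$ upload rounds, a fixed number of arms, a fixed personalization level $0<\alpha<1$ and a horizon $T\ge M^3$, we prove that the minimax regret is
$$M^{1/3}T^{2/3}\Big(\sqrt M+(MD)^{1/3}+D/\sqrt U\Big)^{2/3}$$
up to a factor $O((\log M)^{1/3})$. When half of the clients may leave, the best possible regret is $\Theta(M^{7/9}T^{2/3})$, and it requires $\Omega(M^{2/3})$ upload rounds. Reward-independent dropouts allow $\Theta(M^{2/3}T^{2/3})$ with a single upload. We also show that the same selection bias arises inside the PF-UCB algorithm when nobody leaves. With $\Theta(\log T)$ clients its regret can be linear in $T$, contrary to its published finite-time bound.

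## 1 Introduction

Federated bandit algorithms gain from averaging. Each of $M$ clients estimates her local mean rewards, a server averages the estimates, and the independent errors shrink by a factor $\sqrt M$. Shi, Shen and Yang (2021) used this gain in the PF-MAB model, where every client maximizes a mixture of her local reward and the global average. Their PF-UCB algorithm splits the global exploration among the clients and communicates only $O(\log T)$ times.

Their clients are always available, as are those in the later optimality results of Réda, Vakili and Kaufmann (2022) and Shidani and Vakili (2024). Shi et al. asked for an analysis of the cross-device setting, in which clients can fail or drop out. In both of their motivating applications, dropouts would depend on the rewards.

- **Cognitive radio.** A device that meets a run of poor channel conditions loses its connection or moves to another cell.
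- **Recommender system.** A local server that records disappointing responses withdraws from the federation.

The clients who remain are then selected for their past luck, so their errors no longer cancel. This work determines how much of the averaging gain, and of the communication saving, any algorithm can keep. The contributions are as follows.

- We prove a regret lower bound for all algorithms. Its main ingredient is a departure rule that repeatedly moves the global model while revealing nothing about the direction of the move.
- We propose the Personalized Federated Profile-and-Refresh (PF-PAR) algorithm. It matches the lower bound up to $O((\log M)^{1/3})$ in general, and up to a constant when half of the clients may leave and uploads are not scarce.
- Without personalization, we show that losing half of the clients raises the minimax regret from $\tilde\Theta(\sqrt{MT})$ to $\tilde\Theta(M^{2/3}\sqrt T)$.
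- We construct two-armed Gaussian instances, with no dropouts, on which PF-UCB has linear regret.

## 2 Problem Formulation

### 2.1 PF-MAB with Dropouts

**Clients and local models.** There are $M\ge4$ clients and $K\ge2$ arms. The reward $X_{k,m}(t)$ of arm $k$ at client $m$ is drawn from a fixed $1$-subgaussian distribution with mean $\mu_{k,m}\in[0,1]$. Rewards are independent across arms, clients and slots.

**Communication and dropouts.** Let $S_t$ be the set of clients present in slot $t$, with $[M]\supseteq S_1\supseteq S_2\supseteq\cdots$. Each slot has four steps.

1. The server observes $S_t$ and may broadcast any message.
2. Each $m\in S_t$ pulls an arm $\pi_m(t)$, chosen from her own observations and the broadcasts. She observes its local reward.
3. The server decides whether to call an *upload round*.
4. A *dropout rule* selects $S_{t+1}$. If an upload was called, the clients in $S_{t+1}$ may send any message to the server.

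The server learns only from the uploads and the sets $S_t$. Algorithms may use shared randomness. The dropout rule is unknown to the algorithm and may be any randomized function of the past pulls, rewards and calls. It removes at most $D$ clients in total, where $1\le D\le M/2$. It is *oblivious* if the sets $S_t$ are fixed in advance.

**The global and mixed models.** The global model is the average over the clients currently served. For a personalization level $\alpha\in[0,1)$, put
$$\mu_k(t)=\frac1{|S_t|}\sum_{m\in S_t}\mu_{k,m},\qquad \mu'_{k,m}(t)=\alpha\mu_{k,m}+(1-\alpha)\mu_k(t).$$
When nobody leaves, this is the mixed model of Shi et al.

### 2.2 Minimax Regret

The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\sum_{m\in S_t}\Big(\max_k\mu'_{k,m}(t)-\mu'_{\pi_m(t),m}(t)\Big).$$
Let $R^*$ be the smallest worst-case regret of an algorithm that calls at most $U\ge2$ upload rounds. The worst case is over reward distributions and dropout rules. Taking $U=T$ removes the communication constraint.

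Throughout, $T\ge M^2$, and constants may depend on $K$ and $\alpha$ only. The results are expressed through
$$\Phi=\sqrt M+(MD)^{1/3}+\frac D{\sqrt U}.$$

## 3 Lower Bound Analysis

**Theorem 1.** *Even for unit-variance Gaussian rewards,*
$$R^*\ge\begin{cases}c\,M^{1/3}(\Phi T)^{2/3},&0<\alpha<1,\\ c\,\Phi\sqrt T,&\alpha=0.\end{cases}$$
*If nobody leaves, the same bounds hold with $\sqrt M$ in place of $\Phi$.*

The proof is in Appendix A. It shows that with about $N$ exploratory pulls per client, the sum of the present clients' means cannot be tracked more accurately than $\Phi/\sqrt N$. For $\alpha>0$ these pulls cost order $MN$, which is balanced against $T\Phi/\sqrt N$.

The term $\sqrt M$ is ordinary sampling noise. The term $D/\sqrt U$ comes from clients who leave with data they have not uploaded. The term $(MD)^{1/3}$ persists even if the server sees every reward immediately, and it rests on the following fact.

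**Lemma 1.** *Let $\theta\sim\mathcal N(q,v)$, $z\in\{-1,1\}$ and $\varepsilon>0$. Suppose a client with parameter $\theta$ stays with probability*
$$\exp\Big\{-\frac\varepsilon2\Big(\frac{\theta-q}{\sqrt v}-z\Big)^2\Big\}.\tag{1}$$
*Her overall probability $p$ of leaving is at most $\varepsilon$ and does not depend on $q$, $v$ or $z$. Given that she stays,*
$$\theta\sim\mathcal N\Big(q+\frac{z\varepsilon\sqrt v}{1+\varepsilon},\ \frac v{1+\varepsilon}\Big).$$

We apply (1) with $\mathcal N(q,v)$ equal to the posterior of a client's mean. The departures then look like independent coin flips, whatever the algorithm has sampled. Yet the posterior of every survivor moves in the hidden direction $z$. The posterior remains Gaussian, so the step can be repeated.

A budget of $D$ departures pays for $B$ such steps with $\varepsilon\asymp D/(MB)$. If $v\asymp1/N$, the pulls between two steps carry about $\varepsilon^2M/B$ nats of information on $z$. This is bounded when $B\asymp(D^2/M)^{1/3}$. Each step then moves the sum by $\varepsilon M/\sqrt N\asymp(MD)^{1/3}/\sqrt N$.

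## 4 PF-PAR Algorithm

### 4.1 Challenges

Old samples are accurate for each client separately, but their sum over the survivors is biased. Recent samples have been exposed to fewer departures, but they are too few to tell how each departure changes the global model. In addition, a client may leave while holding unreported samples, which biases recent data as well.

PF-PAR uses old samples to account for individual departures and recent samples to correct the total. It collects the recent samples in small batches.

### 4.2 Algorithm Design

Define
$$\Phi_+=\sqrt M+(MD)^{1/3}\sqrt{\log(eM/D)}+D\sqrt{(\log M)/U},$$
$$B=\min\big\{U-1,\lceil(D^2/M)^{1/3}\rceil\big\},\qquad r=\Big\lfloor\frac{\min\{U-1,M\}}B\Big\rfloor,\qquad Q=Br,$$
$$h=\big\lceil(T\Phi_+/M)^{2/3}/Q\big\rceil,\qquad N=Qh.$$

**Algorithm 1: PF-PAR** (stopped at slot $T$)

1. *Profile.* Every present client pulls each arm $N$ times and uploads her sample means $\bar\mu_{k,m}$. The server stores them.
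2. Run $B$ epochs, each with two parts.
   - *Refresh.* Run $r$ batches. In batch $i$, every present client pulls each arm $h$ times and uploads the batch means $Y_{k,m,i}$. Let $A_i$ be the set of clients whose upload arrives.
   - *Exploitation.* For $\lceil T/B\rceil$ slots, the server provides
   $$\hat\mu_k(t)=\frac1{|S_t|}\Big[\sum_{m\in S_t}\bar\mu_{k,m}+\frac1r\sum_i\sum_{m\in A_i}(Y_{k,m,i}-\bar\mu_{k,m})\Big],\tag{2}$$
   where $i$ runs over the batches of the current epoch. Client $m$ pulls an arm maximizing
   $$\alpha\Big(\tilde\mu_{k,m}(t)+\sqrt{4\log T/n_{k,m}(t)}\Big)+(1-\alpha)\hat\mu_k(t).$$
   Here $n_{k,m}(t)$ and $\tilde\mu_{k,m}(t)$ are the number and the mean of all her past rewards from arm $k$.

**Remarks.** There are at most $Q+1\le\min\{U,M+1\}$ uploads. A broadcast is needed only after a refresh or a departure. If each communication slot is charged a loss proportional to $M$, as in Shi et al., the total charge is $O(M^2)$. This does not affect Corollary 1 below.

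## 5 Regret Analysis

**Theorem 2.** *For $0<\alpha<1$, PF-PAR satisfies*
$$R(T)=O\Big(M^{1/3}(\Phi_+T)^{2/3}+M\sqrt{T\log T}\Big).$$
*Against oblivious dropouts, the variant with no refreshes and $N=\lceil(T/\sqrt M)^{2/3}\rceil$ uses one upload and satisfies the same bound with $\sqrt M$ in place of $\Phi_+$.*

We have $\Phi_+=O(\Phi\sqrt{\log M})$, and $M\sqrt{T\log T}=O((MT)^{2/3})$ for $T\ge M^3$. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *Let $0<\alpha<1$ and $T\ge M^3$.*

1. *For all $D$ and $U$,*
$$c\,M^{1/3}(\Phi T)^{2/3}\le R^*\le C(\log M)^{1/3}M^{1/3}(\Phi T)^{2/3}.$$
2. *Let $D=\lfloor M/2\rfloor$. If $U\ge M^{2/3}\log M$, then $R^*=\Theta(M^{7/9}T^{2/3})$. Regret of this order requires $U=\Omega(M^{2/3})$.*
3. *Against oblivious dropouts, the minimax regret is $\Theta(M^{2/3}T^{2/3})$ for all $D$ and $U$.*

In particular, a protocol with $O(\log T)$ rounds has worst-case regret $\Omega(MT^{2/3}/(\log T)^{1/3})$ when half of the clients may leave. Its regret per client stays above a level that does not decrease with $M$.

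### 5.1 Tracking Loss

The main step toward Theorem 2 is the next lemma. Both are proved in Appendix B.

**Lemma 2.** *For each arm $k$, summing over the exploitation slots,*
$$\mathbb E\sum_t|S_t|\,|\hat\mu_k(t)-\mu_k(t)|\le\frac{2T}{\sqrt N}\Bigg[\sqrt{MB}+\frac{2D}B\sqrt{\log\frac{eM}D}+2D\sqrt{\frac{\log(eMQ/D)}Q}\Bigg].$$

The three terms are the noise of a refresh, the profile errors of the clients who leave during an epoch, and the batches that never arrive.

### 5.2 The Global-only Case

When $\alpha=0$, all clients have the same best arm, and estimator (2) can be used inside a single optimistic algorithm.

**Theorem 3.** *For $\alpha=0$ and $U=T$,*
$$R^*=O\Big(\big(\sqrt M+(MD)^{1/3}\big)\sqrt{T\log T}\Big).$$

This matches Theorem 1 up to $\sqrt{\log T}$. The rate is $\tilde\Theta(\sqrt{MT})$ for $D\le\sqrt M$ and $\tilde\Theta(M^{2/3}\sqrt T)$ for $D=\lfloor M/2\rfloor$.

## 6 PF-UCB with Many Clients

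In PF-UCB, a client ends her local exploration once her own data identify an arm. The samples that triggered this decision remain in the means she reports. Elimination therefore acts as a partial, reward-dependent dropout.

**Theorem 4.** *For every $\alpha\in(0,1)$ there are $c,C,T_0>0$ with the following property. If $T\ge T_0$ and $C\log T\le M\le\sqrt T$, there is a two-armed unit-variance Gaussian instance, with means in $[0,1]$ and no dropouts, such that:*

1. *every mixed gap lies between $c/\sqrt{M\log T}$ and $\sqrt{8/M}$;*
2. *PF-UCB with its recommended schedule $f(p)=2^p\log T$ has $R(T)\ge c\,T\sqrt{M/\log T}$.*

The proof is in Appendix C. For these gaps and a constant communication loss, Theorem 2 of Shi et al. asserts a regret of $O((M\log T)^{3/2}+M^2)$. At $M=\lceil C\log T\rceil$ that bound is $O(\log^3T)$, while the regret is $\Omega(T)$.

The step that fails is their Lemma 1. Its proof treats the other clients' sample means as if their sample sizes were fixed. The example does not contradict logarithmic regret for fixed $M$ as $T\to\infty$. This particular bias can be removed by reporting only the global-exploration samples. By Theorem 1, the cost of actual dropouts cannot be removed.

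## 7 Discussions

Three questions remain. First, the bounds differ by up to $(\log M)^{1/3}$ for general $D$ and $U$. For $\alpha=0$, the dependence on $U$ is bounded only from below.

Second, we have not determined the dependence on $K$ and $\alpha$, and the numerical constants are far from optimized.

Third, the algorithms use an upper bound $D$ on the number of departures. Unknown $D$, and clients who join or return, are not covered.

## 8 Related Works

**Differences to federated bandits with fixed clients.** The global-only model was studied by Shi and Shen (2021). Réda et al. (2022) proved the lower bound conjectured for PF-MAB in the Gaussian case, and Shidani and Vakili (2024) matched it up to a constant. Both use the confidence intervals of Kaufmann and Koolen (2021), whose threshold grows with $M$, so Theorem 4 does not affect them. Salgia, Vakili and Zhao (2022) showed in a kernel model that exploring on behalf of others makes the worst-case regret exceed $\sqrt T$. The exponent $2/3$ of $T$ here has the same cause. Our contribution is the dependence on dropouts and uploads.

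**Differences to other dropout models.** Peng (2026) treats reward-independent dropouts in decentralized bandits, as well as participation that is correlated with the local means. Yang, Liu and Ying (2022) study users who abandon a single learner depending on their experience. Neither gives the minimax cost of departures that depend on realized rewards in a federation, and we know of no earlier result that does.

**Sources of the techniques.** The bias of adaptively collected sample means is well known (Nie et al., 2018; Shin, Ramdas and Rinaldo, 2019). So is the fact that adaptive collection can cost factors polynomial in the dimension (see Lin et al., 2023). Correcting attrition with refreshment samples is an idea from panel surveys (Hirano et al., 2001). Estimator (2) is a control-variate estimator, similar in spirit to the difference estimators of Woodruff and Zhou (2021). Balancing noise against drift over epochs follows Besbes, Gur and Zeevi (2014). There the drift budget is given, whereas here it is created by the learner's own estimation errors. Appendix A.4 is a sequential form of a standard argument for data missing not at random (see Ma et al., 2024).

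## 9 Conclusions

We determined the minimax regret of PF-MAB under reward-dependent dropouts, jointly in the numbers of clients, departures and upload rounds, up to a factor $O((\log M)^{1/3})$. Up to $\sqrt M$ departures change the regret by at most this factor. Beyond that point, part of the averaging gain is lost, and keeping the rest takes a number of uploads polynomial in $D^2/M$. The same selection effect invalidates the finite-time guarantee of PF-UCB once $M$ exceeds a constant multiple of $\log T$.

## Appendix A. Proofs for the Lower Bound Analysis

**Proof of Lemma 1.** Put $\xi=(\theta-q)/\sqrt v\sim\mathcal N(0,1)$. Then $p=1-\mathbb Ee^{-\varepsilon(\xi-z)^2/2}$. By symmetry this is the same for $z=\pm1$, and $p\le\frac\varepsilon2\mathbb E(\xi-z)^2=\varepsilon$. Given that the client stays, the density of $\xi$ is proportional to $\exp\{-(1+\varepsilon)\xi^2/2+\varepsilon z\xi\}$. ∎

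### A.1 The instances for Theorem 1

Fix an algorithm with at most $U$ uploads, and let $R$ be its worst-case regret. Regard its randomness as a seed drawn at the start. Extend it arbitrarily, within the upload budget, to histories with more than $D$ departures.

All rewards are Gaussian with unit variance. Arms $2,\dots,K$ have mean $1/2$ at every client. With $J=\lfloor M/4\rfloor\ge M/8$, the means of arm 1 are as follows.

| Clients | Number | Mean of arm 1 |
|---|---|---|
| dependents | $J$ | $1/2+(1-\alpha)/4$ |
| balancers | $J$ | $(1-\alpha)/4$ |
| informants | $I=M-2J\ge M/2$ | $1/2-\alpha/4+\theta_m$ |

Only informants leave. Let $\Theta(t)$ be the sum of $\theta_m$ over the informants in $S_t$. Then $\mu_1(t)=1/2-\alpha/4+\Theta(t)/|S_t|$, and so
$$\mu'_{1,m}(t)-\frac12=\begin{cases}(1-\alpha)\Theta(t)/|S_t|&\text{for a dependent},\\ -\alpha/4+\alpha\theta_m+(1-\alpha)\Theta(t)/|S_t|&\text{for an informant}.\end{cases}\tag{3}$$

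In this appendix, set

- $a=\alpha/8$ and $N=a^{-2}(T\Phi/M)^{2/3}$ if $\alpha>0$;
- $a=1/10$ and $N=100T$ if $\alpha=0$.

In both cases $N\ge M/a^2$. Call an environment *admissible* if $\max_m|\theta_m|\le a$ and at most $D$ clients leave. Its means lie in $[0,1]$.

Let $W$ be the total number of pulls of arm 1 by informants. If $\alpha>0$, each such pull costs at least $\alpha/8$ by (3). Theorem 1 is immediate if $R>\alpha MN/800$. We may therefore assume that
$$\mathbb EW\le MN/100\quad\text{in every admissible environment}.\tag{4}$$
For $\alpha=0$, (4) holds because $W\le MT$.

It now suffices to prove $R\ge cT\phi/\sqrt N$ for each of the three terms $\phi$ of $\Phi$. Two facts will be used. For a block of slots, define the *guess* to be $+1$ if at least half of the dependents' pulls in the block are on arm 1, and $-1$ otherwise.

**Fact A.** *Let $\sigma\in\{-1,1\}$, and suppose $\sigma\Theta(t)\ge x>0$ throughout a block of $\tau$ slots. If the guess differs from $\sigma$, the loss in the block is at least $(1-\alpha)\tau x/16$.*

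Indeed, by (3), at least $J\tau/2$ pulls lose at least $(1-\alpha)x/M$ each.

**Fact B.** *Consider a block with no departures between its slots. Condition on information that includes the seed and the history before the block. Suppose that $\sigma$ is then uniform and that $\theta_m=u_m+\sigma b_m$ for the present informants, where the vector $u$ is independent of $\sigma$ and the $b_m\in[0,b]$ are fixed. Let $W'$ count the informants' pulls of arm 1 in the block. If $2b^2w\le1/5$, then*
$$\mathbb P(\text{guess}\ne\sigma\ \text{ or }\ W'>w)\ge0.34.$$

To prove this, stop the transcript just before the first slot whose pulls would make the count exceed $w$. Given $u$, the chain rule bounds the Kullback–Leibler divergence between the stopped transcripts for $\sigma=\pm1$ by $(2b)^2w/2\le1/5$. By Pinsker's inequality, every test based on the stopped transcript errs with probability at least $(1-\sqrt{1/10})/2>0.34$. When $W'\le w$, the stopped transcript determines the guess.

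### A.2 The term $\sqrt M$

Let nobody leave. Draw a uniform sign $\sigma$ and set $\theta_m=\sigma b$, where $b=1/(4\sqrt{MN})\le a$.

Apply Fact B to the whole horizon with $w=MN$. By (4) and Markov's inequality, the guess is wrong with probability at least $0.33$. Fact A with $x=bM/2$ gives $R\ge cT\sqrt{M/N}$.

This argument uses no departures. Defining $N$ with $\sqrt M$ in place of $\Phi$, it also proves the last sentence of Theorem 1.

### A.3 The term $(MD)^{1/3}$

Put $y=10^{-8}D^2/M$. If $y<8\cdot10^{12}$, then $(MD)^{1/3}=O(\sqrt M)$ and Appendix A.2 suffices. Otherwise set
$$B=\lceil y^{1/3}\rceil,\qquad\varepsilon=\frac D{10^4MB},\qquad v_0=\frac1{100N}.$$
Since $\varepsilon^2M=y/B^2$ and $y^{1/3}\le B\le2y^{1/3}$, we have
$$5000\le\varepsilon^2M\le B,\qquad B\varepsilon\le10^{-4},\qquad D/B\ge(MD)^{1/3}.\tag{5}$$

**The environment.** Draw independent $\theta_m\sim\mathcal N(0,v_0)$ and independent uniform signs $\sigma_1,\dots,\sigma_B$. Use $B$ consecutive epochs of $\lfloor T/B\rfloor\ge T/(2B)$ slots.

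Departures occur in steps $j=1,\dots,2B-1$.

- Step $2s-1$ comes just before epoch $s$ and has direction $z_{2s-1}=\sigma_s$.
- Step $2s$ comes just after epoch $s$ and has direction $z_{2s}=-\sigma_s$. It approximately undoes the previous step.

In step $j$, each present informant independently applies (1) with $z=z_j$ and her current posterior $\mathcal N(q_m,v_m)$. Posteriors are conditional on the seed, all signs, and all pulls, rewards and departures so far.

This is well defined by induction. The likelihood of the history factorizes over the informants, because the algorithm's choices are functions of the seed and the past. Each reward and each survived step contributes a Gaussian factor. Thus the $\theta_m$ remain independent under the posterior, and those of present informants remain Gaussian. By Lemma 1, given the history, the departures in each step are independent with probability $p\le\varepsilon$.

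**A good event.** Let $\Omega$ be the event that $\max_m|\theta_m|\le a$, at most $D/50$ clients leave, and $W\le MN$.

The first condition fails with probability at most $Mv_0/a^2\le0.01$. The expected number of departures is at most $2B\varepsilon M=2\cdot10^{-4}D$, so the second fails with probability at most $0.01$.

To make the environment admissible, replace $\theta$ by $0$ if it is out of range, and cancel all steps from the first one that would exceed $D$ departures. This changes nothing when the first two conditions hold. Hence (4) gives $\mathbb P(\Omega)\ge0.97$, and the expected loss on $\Omega$ is at most $R$. The rest of the proof concerns the unmodified process.

**In epoch $s$, the sum $\Theta$ has sign $\sigma_s$.** Just after step $j$, define the following sums over the present informants:
$$\Theta_j=\sum\theta_m,\qquad O_j=\sum q_m,\qquad G_j=\sum\sqrt{v_m},\qquad V_j=\sum v_m.$$
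Initially $O_0=0$, $G_0=I\sqrt{v_0}$ and $V_0=Iv_0$. Both $G_j$ and $V_j$ are nonincreasing.

Write $q_m^-$, $O_j^-$ and $V_j^-$ for the values just before step $j$, and put $\varepsilon'=\varepsilon/\sqrt{1+\varepsilon}$. Lemma 1 gives
$$O_j=(1-p)O_{j-1}+z_j\varepsilon'G_j+\zeta_j,$$
where
$$\zeta_j=\Big[\sum_{m\text{ survives step }j}q_m^--(1-p)O_j^-\Big]+(1-p)(O_j^--O_{j-1}).$$

The bracket has mean zero given the history before step $j$. Its second moment is at most $p\,\mathbb E\sum_m(q_m^-)^2\le pIv_0$, by Jensen's inequality. The difference $O_j^--O_{j-1}$ is an increment of the posterior mean of $\Theta_{j-1}$. It has mean zero given the history after step $j-1$, and its second moment is $\mathbb E(V_{j-1}-V_j^-)$. So the $\zeta_j$ are martingale differences with
$$\mathbb E\zeta_j^2\le pIv_0+\mathbb E(V_{j-1}-V_j).$$

Moreover, $\Theta_j-O_j$ is orthogonal to $\zeta_1,\dots,\zeta_j$ and has second moment $\mathbb EV_j$. Unrolling the recursion gives
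$$\Theta_j=\varepsilon'\sum_{i\le j}(1-p)^{j-i}z_iG_i+\Xi_j,\qquad\mathbb E\Xi_j^2\le Iv_0(1+jp)\le2Mv_0.\tag{6}$$

A present informant with $n_m$ pulls of arm 1 has $1/v_m\le(1+\varepsilon)^{2B}(1/v_0+n_m)$. Hence $\sqrt{v_m/v_0}\ge1-B\varepsilon-v_0n_m/2$. On $\Omega$ it follows that
$$G_0-G_j\le\sqrt{v_0}\,\big(D/50+B\varepsilon I+v_0W/2\big)\le0.031\,G_0.$$

Take $j=2s-1$. For each $l<s$, steps $2l-1$ and $2l$ have opposite directions. Together they contribute at most $G_{2l-1}-G_{2l}+pG_0$ in absolute value to the sum in (6). On $\Omega$, therefore,
$$\sigma_s\Theta_j\ge\varepsilon'\big[G_j-(G_0-G_j)-BpG_0\big]-|\Xi_j|\ge0.45\,\varepsilon M\sqrt{v_0}-|\Xi_j|.$$

Let $\Omega_s=\Omega\cap\{|\Xi_{2s-1}|\le\varepsilon M\sqrt{v_0}/5\}$. By (5), (6) and Chebyshev's inequality, $\mathbb P(\Omega_s)\ge0.96$. On $\Omega_s$, throughout epoch $s$,
$$\sigma_s\Theta(t)\ge x:=\frac{\varepsilon M\sqrt{v_0}}4=\frac D{4\cdot10^5B\sqrt N}.\tag{7}$$

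**The algorithm often misses this sign.** Condition on the seed, on $\sigma_1,\dots,\sigma_{s-1}$, and on the history through step $2s-1$. Nothing before that step depends on $\sigma_s$, and its departures have the same law for both signs. So $\sigma_s$ is still uniform.

By Lemma 1, Fact B applies to epoch $s$ with $b=\varepsilon\sqrt{v_0}$. Take $w=10MN/B$, so that $2b^2w=\varepsilon^2M/(5B)\le1/5$. Let $W_s$ count the informants' pulls of arm 1 in epoch $s$. On $\Omega$, at most $B/10$ epochs have $W_s>w$. Thus
$$\sum_{s=1}^B\mathbb P(\Omega_s,\ \text{the guess in epoch $s$ is wrong})\ge(0.34-0.04-0.1)B=\frac B5.$$
Fact A, (5) and (7) give $R\ge(1-\alpha)Tx/160\ge cT(MD)^{1/3}/\sqrt N$.

### A.4 The term $D/\sqrt U$

Draw a uniform sign $\sigma$ and set $\theta_m=\sigma b$, where $b=D/(2M\sqrt{UN})\le a$. Clients leave only at upload calls.

At a call, let $Z$ be the sum of an informant's arm-1 rewards since the previous call (or the start), each centered at $1/2-\alpha/4$. She stays with probability $\min\{1,e^{-2\sigma bZ}\}$, independently of the others.

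Let the *view* after a call consist of the seed, the departures so far, and each client's history up to her last successful upload. The view determines the time of the next call and all broadcasts before it. Given the view and $\sigma$, the clients' next stretches of data are independent.

Let $f_\sigma$ be the density of one informant's stretch. Then $f_{-\sigma}/f_\sigma=e^{-2\sigma bZ}$. The data with which she stays therefore have sub-density $\min\{f_+,f_-\}$, and she leaves with probability $\mathrm{TV}(f_+,f_-)$. Neither depends on $\sigma$. By induction, the views and the dependents' pulls have the same law under both signs. The guess over the whole horizon is thus wrong with probability $1/2$.

It remains to count departures. Let $n_{m,u}$ be the number of pulls of arm 1 by informant $m$ in the stretch ending at call $u$. By Pinsker's inequality, her conditional probability of leaving at that call is at most $b\sqrt{\mathbb E[n_{m,u}\mid\text{view},\sigma]}$.

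Let $\chi_u$ indicate that call $u$ occurs and that at most $D/2$ clients left before it. This is determined by the previous view. Make the environment admissible by cancelling all departures from the first call at which the total would exceed $D/2$. The pulls before that call are unchanged, so (4) gives $\mathbb E\sum_{m,u}\chi_un_{m,u}\le MN/100$.

By the Cauchy–Schwarz inequality, the expected number of departures at calls with $\chi_u=1$ is at most
$$b\sqrt{MU}\,\sqrt{MN/100}=D/20.$$
So the total exceeds $D/2$ with probability at most $0.1$.

With probability at least $0.4$, the guess is wrong, nothing is cancelled, and at least $M/4$ informants remain. Fact A with $x=bM/4$ gives $R\ge cTD/\sqrt{UN}$. This completes the proof of Theorem 1. ∎

## Appendix B. Proofs for the Regret Analysis

### B.1 Proof of Lemma 2

Let $Z_1,\dots,Z_n$ be centered and $1$-subgaussian, with $n\ge D$. With $\lambda=\sqrt{2\log(en/D)}$,
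$$\mathbb E\max_{|A|\le D}\sum_{i\in A}|Z_i|\le D\lambda+\sum_i\mathbb E(|Z_i|-\lambda)_+\le D\lambda+\frac{2n}\lambda e^{-\lambda^2/2}\le2D\sqrt{\log(en/D)}.\tag{8}$$

Fix an arm $k$. The profile and refresh slots are deterministic. We can therefore define
$$e_m=\bar\mu_{k,m}-\mu_{k,m},\qquad\xi_{m,i}=Y_{k,m,i}-\mu_{k,m}$$
for all clients, using the rewards that a departed client would have received. These variables are centered and subgaussian, with variance proxies $1/N$ and $1/h$.

Let $A_i^-$ be the set of clients present at the start of batch $i$. In an exploitation slot, $S_t\subseteq A_i\subseteq A_i^-$, so (2) gives
$$|S_t|\big(\hat\mu_k(t)-\mu_k(t)\big)=\frac1r\sum_i\Bigg[\sum_{m\in A_i^-}\xi_{m,i}-\sum_{m\in A_i\setminus S_t}e_m-\sum_{m\in A_i^-\setminus A_i}\xi_{m,i}\Bigg].\tag{9}$$
We bound each term uniformly over an epoch and then sum over the epochs.

- The set $A_i^-$ is determined before batch $i$. The first term is thus an average of martingale differences, with variance at most $M/(rh)=MB/N$. Its expected absolute values sum to at most $B\sqrt{MB/N}$.
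- The second term is at most the sum of $|e_m|$ over the clients who leave during the epoch. By (8), the expected total is at most $2D\sqrt{\log(eM/D)/N}$.
- Over all epochs, the third term involves at most $D$ of the $MQ$ variables $\xi_{m,i}$. By (8), the expected total is at most $(2D/r)\sqrt{\log(eMQ/D)/h}$.

Multiply by $\lceil T/B\rceil\le2T/B$ and use $Br\sqrt h=\sqrt{QN}$. ∎

### B.2 Proof of Theorem 2

The parameters satisfy
$$\sqrt{MB}\le\sqrt M+(MD)^{1/3},\qquad\frac DB\le(MD)^{1/3}+\frac{2D}U,\qquad\frac{\min\{U,M\}}4\le Q\le M.$$
Also $D\sqrt{(\log M)/M}=O((MD)^{1/3})$. The bracket in Lemma 2 is therefore $O(\Phi_+)$. Since $(T\Phi_+/M)^{2/3}\ge M\ge Q$, we have $N=\Theta((T\Phi_+/M)^{2/3})$.

The profile and refresh slots cost at most $2KMN$ in total.

For a given client, except with probability $2K/T$, every local mean $\tilde\mu_{k,m}(t)$ is within $\sqrt{4\log T/n_{k,m}(t)}$ of $\mu_{k,m}$. On this event, her loss in an exploitation slot is at most
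$$2\sqrt{4\log T/n_{\pi_m(t),m}(t)}+2\max_k|\hat\mu_k(t)-\mu_k(t)|.$$
The first part sums to at most $8\sqrt{KT\log T}$. Summing over clients and applying Lemma 2 to each arm gives
$$R(T)=O\Big(MN+M\sqrt{T\log T}+T\Phi_+/\sqrt N\Big),$$
which is the first claim.

Without refreshes, the correction in (2) is omitted, and the left side of (9) equals $\sum_{m\in S_t}e_m$. For a fixed set $S_t$, its expected absolute value is at most $\sqrt{M/N}$. This gives the second claim. ∎

### B.3 Proof of Theorem 3

All present clients pull the same arm and upload in every slot. Each arm is first pulled twice. Put $B=1+\lceil(D^2/M)^{1/3}\rceil\ge2$ and $\ell=8\log T$.

Suppose arm $k$ has been pulled in $n\ge2$ slots before $t$. Let $r=\lceil n/B\rceil$, so that $n-r\ge n/3$. Form $\hat\mu_k(t)$ by (2), using the first $n-r$ pulls as the profile and each of the last $r$ pulls as a batch of size one.

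Let $d$ be the number of clients who were present at pull $n-r+1$ and are not in $S_t$. Set
$$w_k(t)=\sqrt\ell\,\Big[\sqrt{M/r}+d\big(\sqrt{3/n}+1/r\big)\Big].$$
The algorithm plays an arm maximizing $|S_t|\hat\mu_k(t)+w_k(t)$.

Consider the following bounds, for all arms, clients and values of $n$:

- the first term of (9) is at most $\sqrt{\ell M/r}$ in absolute value;
- $|e_m|\le\sqrt{\ell/(n-r)}$;
- $|\xi_{m,i}|\le\sqrt\ell$.

There are at most $3KMT$ distinct bounds. By the subgaussian martingale tail inequality, each fails with probability at most $2T^{-4}$. Failures therefore contribute $O(1)$ to the regret. When all bounds hold, (9) is at most $w_k(t)$ in absolute value. The total loss in slot $t$ is then at most twice the width of the arm played.

Now sum the widths of arm $k$ over its pulls. The terms $\sqrt{M/r}$ sum to at most $2\sqrt{MBT}$.

A departed client whose last pull of arm $k$ was the $j$-th is counted in $d$ only when $n-r+1\le j\le n$. This implies $j\le n\le j+2j/B$ and $r\ge\max\{1,j/B\}$. Her total contribution to the bracket in $w_k$ is thus at most
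$$\Big(1+\frac{2j}B\Big)\Big(\sqrt{\frac3j}+\frac1{\max\{1,j/B\}}\Big)\le5+\frac{4\sqrt T}B.$$
Hence
$$R(T)=O\Big(M+\sqrt\ell\,\big(\sqrt{MBT}+D+D\sqrt T/B\big)\Big).$$
The choice of $B$ and the assumption $M\le\sqrt T$ finish the proof. ∎

## Appendix C. Proof of Theorem 4

Write $L=\log T$. Limits are taken as $T\to\infty$, uniformly over $CL\le M\le\sqrt T$.

**PF-UCB with two arms.** In phase $p$, every client pulls each arm $g_p=\lceil(1-\alpha)2^pL\rceil$ times. Every undecided client pulls each arm a further $l_p=\lceil\alpha M2^pL\rceil$ times. The reported sample means use exactly these pulls, accumulated over the phases.

Let $Z_m(p)$ be the resulting estimate of $\mu'_{1,m}-\mu'_{2,m}$. An undecided client commits to arm 1 if $Z_m(p)\ge2\rho_p$, and to arm 2 if $Z_m(p)\le-2\rho_p$, where
$$\rho_p=\frac2{\sqrt{M(2^{p+1}-2)}}.$$
Phases continue until everyone has committed.

A client who enters phase $p$ undecided ends it with $n_p=\sum_{q\le p}(g_q+l_q)\ge4\alpha L/\rho_p^2$ samples per arm.

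**The instance.** Put $\nu=\sqrt{2/n_1}$ and $\Delta=(1-\alpha)\nu/40$. Then $\nu\asymp(ML)^{-1/2}=o(\rho_2)$.

Call $\lfloor M/1000\rfloor$ clients the *minority*, and give them the mixed difference $\delta_m=\mu'_{1,m}-\mu'_{2,m}=-\Delta$. Give the others, the *majority*, the difference $\delta_m=2\rho_1=\sqrt{8/M}$.

These values are realized by local means $1/2\pm d_m/2$, where $d_m=(\delta_m-(1-\alpha)\bar\delta)/\alpha$ and $\bar\delta$ is the average of the $\delta_m$. The means lie in $[0,1]$ for large $T$. This proves part 1.

Let $p_*$ be the first phase with $\rho_p\le\Delta/3$. Then $2^{p_*}=O(L)$, and $p_*\ge3$ for large $T$. Put $a_p=n_1+g_2+\dots+g_p$. We have $g_2+\dots+g_{p_*}=O(L^2)$ and $n_1\ge2\alpha ML$. For $C$ and $T$ large enough, it follows that
$$a_p\le2n_1\quad(2\le p\le p_*),\qquad l_2\ge n_1.\tag{10}$$

**The bias.** Let $e_m(n)\sim\mathcal N(0,2/n)$ be the error in the difference of client $m$'s two sample means after $n$ counted pulls per arm. These processes are independent across clients. Put $e_m^*=\sup_{n\ge n_1}|e_m(n)|$. Doob's inequality for backward martingales gives $\mathbb E(e_m^*)^2\le4\nu^2$.

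Let $\bar e(p)$ be the average of the errors at the clients' actual sample sizes in phase $p$. For an undecided client,
$$Z_m(p)=\delta_m+\alpha e_m(n_p)+(1-\alpha)\bar e(p).$$

For $2\le p\le p_*$, define
$$H_{m,p}=e_m(a_p)\,\mathbf 1\{e_m(n_1)\ge0\}+e_m(a_p+l_2)\,\mathbf 1\{e_m(n_1)<0\}.$$
For $n\ge n_1$ we have $\mathbb E[e_m(n)\mid e_m(n_1)]=(n_1/n)e_m(n_1)$. So (10) gives
$$\mathbb EH_{m,p}=\frac{n_1}{a_p}\cdot\frac{l_2}{a_p+l_2}\cdot\frac\nu{\sqrt{2\pi}}\ge\frac\nu{6\sqrt{2\pi}}>0.066\,\nu.$$

With probability $1-o(1)$, all of the following hold.

1. $|\alpha e_m(n_p)|\le\rho_p$ for all $m$ and all $p\le p_*$. Each of these bounds fails with probability at most $2/T$.
2. $|\bar e(1)|\le\nu M^{-1/4}$. The standard deviation of $\bar e(1)$ is $\nu/\sqrt M$.
3. The average of $e_m^*$ is at most $3\nu$, both over all clients and over the minority. This follows from Chebyshev's inequality.
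4. $\frac1M\sum_me_m^*\,\mathbf 1\{|e_m(n_1)|\le\nu M^{-1/4}/\alpha\}\le\nu/1000$. By the Cauchy–Schwarz inequality, the expectation of the left side is $O(\nu M^{-1/8})$.
5. For all $2\le p\le p_*$, the average of $H_{m,p}$ over the majority is at least $0.06\nu$. By Chebyshev's inequality, this fails with probability $O(p_*/M)$.

Assume these five events.

**The majority commits early.** A majority client has $Z_m(1)>0$. She commits in phase 1 exactly when $\alpha e_m(n_1)+(1-\alpha)\bar e(1)\ge0$. This agrees with the condition $e_m(n_1)\ge0$ unless $|e_m(n_1)|\le\nu M^{-1/4}/\alpha$.

If she does not commit in phase 1, she commits in phase 2, because
$$Z_m(2)\ge2\sqrt3\,\rho_2-\rho_2-3\nu\ge2\rho_2.$$
In any phase $p\ge2$ that is reached, her sample size is $a_p$ in the first case and $a_p+l_2$ in the second. Her error therefore equals $H_{m,p}$, unless she is counted in event 4, where it differs by at most $2e_m^*$.

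By events 3, 4 and 5, in every phase $2\le p\le p_*$ that is reached,
$$\bar e(p)\ge0.999\cdot0.06\,\nu-0.002\,\nu-0.003\,\nu\ge\nu/20.$$

**The minority commits to the wrong arm.** A minority client has $Z_m(1)\ge-\Delta-\rho_1-\nu>-2\rho_1$. While she is undecided in a phase $2\le p\le p_*$,
$$Z_m(p)\ge-\Delta-\rho_p+(1-\alpha)\nu/20=\Delta-\rho_p.$$
This is always greater than $-2\rho_p$, and it is at least $2\rho_p$ at $p=p_*$. So every minority client commits to arm 1, which is suboptimal for her by $\Delta$.

All phases end within $2n_{p_*}=O(ML^2)=o(T)$ slots. Hence
$$R(T)\ge(1-o(1))\,\lfloor M/1000\rfloor\,\Delta\,T\ge c\,T\sqrt{M/\log T}.\qquad∎$$
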